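# Best Interpolation in a Polyhedron: A Parity Law for the Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider curves in $\mathbf R^p$ that pass through given strictly feasible points and minimize the $L^2$ norm of the $k$th derivative under polyhedral constraints, and we ask when the minimizer is a spline with finitely many knots. Inside a convex polyhedron this is always so if $k$ is odd. Outside finitely many disjoint convex polyhedra it is always so if $k$ is even, for every local minimizer. For every even $k$ it fails, for suitable data, inside some parallelepipeds of $\mathbf R^4$ arbitrarily close to a cube. For every even $k\ge4$ it also fails, for suitable data, in all sufficiently sharp planar corners. A fixed convex polyhedron yields splines for all orders and all data if and only if no two intersecting facets form an acute angle. For convex polygons and large even $k$, the cosine of the critical angle is $(2+o(1))(8/9)^{k-1}$.

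**Keywords:** constrained best interpolation, splines, state constraints, chattering, motion planning

## 1. Introduction

Let $0=t_1<\dots<t_n=1$ and $y_1,\dots,y_n\in\mathbf R^p$, where $n\ge k\ge 1$. By the theorems of Holladay [9] for $k=2$ and de Boor [3] for general $k$, the problem

$$\|f^{(k)}\|_{L^2[0,1]}\to\min,\qquad f\in W^{k,2}([0,1];\mathbf R^p),\quad f(t_i)=y_i,\quad i=1,\dots,n,\tag{1}$$

is solved by a natural spline of degree

$$N=2k-1.$$

This is a $C^{2k-2}$ piecewise polynomial whose derivatives of orders $k,\dots,2k-2$ vanish at $0$ and $1$.

For scalar functions the spline structure survives inequality constraints. Opfer and Oberle [15] proved this for $k=2$ and $f\ge0$, and later for every $k$ [14]. For $k=2$ and a piecewise linear strip $e\le f\le d$, Dontchev [5], Andersson and Elfving [1], and Dontchev and Kolmanovsky [6] showed that the solution is a cubic spline with finitely many additional knots. The numerical method of [6], which its authors applied to motion planning, rests on this fact.

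Motion planning calls for curves and for higher derivatives. The cases $k=3$ (minimum jerk [7]) and $k=4$ (minimum snap [13]) are standard, and it is customary to search among piecewise polynomials. We ask whether the true minimizer is of this kind. Add to (1) the constraints

$$f(t)\in P_0(t),\qquad f(t)\notin\operatorname{int}P_l(t),\quad l=1,\dots,m,\qquad t\in[0,1].\tag{2}$$

We call $P_0$ the *corridor* and $P_1,\dots,P_m$ the *obstacles*. On each interval $[t_i,t_{i+1}]$ they are convex polyhedra

$$P_l(t)=\{x\in\mathbf R^p:\ a_j\cdot x\ge e_j(t),\ j\in J_l\},$$

where the $J_l$ are finite, the $a_j$ are unit vectors, and the $e_j$ are polynomials of degree at most $N$. These data may change from one interval to the next. Each index $j$ belongs to one polyhedron and one interval. We allow $m=0$ and $P_0=\mathbf R^p$. Our standing assumption is that, on each interval,

$$\begin{gathered}\text{the }P_l(t)\text{ have nonempty interiors and pairwise disjoint boundaries,}\\ \text{and }y_i,\ y_{i+1}\text{ satisfy (2) and lie on none of these boundaries.}\end{gathered}\tag{3}$$

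For a feasible $f$ and $j\in J_l$, put

$$s_j=a_j\cdot f-e_j,\qquad Z_j=\{t:\ f(t)\in P_l(t),\ s_j(t)=0\}.$$

Let $\sigma_j=1$ if $l=0$ and $\sigma_j=-1$ otherwise. The multiplier rule of [5] takes the following form.

**Lemma 1.1.** *If $f$ is a local minimizer of (1)–(2) in $W^{k,2}$, then there are vectors $c_i$ and finite measures $\mu_j\ge0$, supported on $Z_j$, such that*

$$\int_0^1f^{(k)}\cdot\varphi^{(k)}dt=\sum_ic_i\cdot\varphi(t_i)+\sum_j\sigma_j\int a_j\cdot\varphi\,d\mu_j\quad\text{for all }\varphi\in W^{k,2}.\tag{4}$$

*Conversely, if $m=0$, a feasible $f$ with this property is the unique solution.*

**Proof:** Let $X$ be the space of those $\varphi$ that vanish at all $t_i$. Let $Z$ be the disjoint union of the compact sets $Z_j$, and define $\Lambda\varphi\in C(Z)$ by $\Lambda\varphi=\sigma_ja_j\cdot\varphi$ on $Z_j$.

If $\varphi\in X$ and $\Lambda\varphi>0$, then $f+\eta\varphi$ is feasible for small $\eta>0$. By compactness it suffices to check this near each time $t^*$. For the corridor it is clear. If $f(t^*)$ lies on an obstacle $P_l$ and $t$ is near $t^*$, then $s_j(t)\le0$ for some $j\in J_l$. For this $j$ we must have $t^*\in Z_j$, so $a_j\cdot\varphi(t)<0$ and the perturbed point is outside $P_l(t)$.

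By (3), at each contact time $t^*$ some vector $v$ satisfies $\sigma_ja_j\cdot v>0$ whenever $t^*\in Z_j$. A partition of unity gives $\varphi_0\in X$ with $\Lambda\varphi_0>0$. Hence the left side of (4) is nonnegative whenever $\varphi\in X$ and $\Lambda\varphi\ge0$. It therefore defines a positive functional on $\Lambda X$. As $\Lambda X$ contains a strictly positive function, this functional extends to a positive functional on $C(Z)$. This gives (4).

If $m=0$ and $g$ is feasible, (4) gives $\int f^{(k)}\cdot(g-f)^{(k)}\ge0$. Thus $f$ is optimal, and it is unique because $n\ge k$. $\square$

In Section 2 we prove that the minimizer is a spline for odd $k$ in any corridor, and for even $k$ among any obstacles in $\mathbf R^p$. In particular, a minimum-jerk curve in a polyhedral corridor is always a quintic spline. Section 3 shows that the statement on corridors fails for every even $k$. Section 4 characterizes the fixed corridors for which it holds for all $k$, and shows that a minimum-snap curve can have infinitely many knots already in the plane. In Section 5 we find the planar critical angle asymptotically.

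The sign $(-1)^k$ is known to matter for a single constraint. Jacobson, Lele and Speyer [11] found that it obstructs regular junctions with boundary arcs when the order is odd and at least three; see also [14]. In general optimal control this obstruction can produce infinitely many contacts. The example of Robbins [16] corresponds to $k=3$, $p=1$ and a wall $e$ of degree $6=N+1$. For chattering in time-optimal integrator chains, see [19]. With several constraints of higher order, finiteness of the set of junction points is commonly a hypothesis, as in [2]. Energy-minimizing curves around obstacles are computed in [8]. Our counterexamples, like that of Robbins, are self-similar, but they are caused by the interaction of fixed flat walls.

## 2. A characterization of the solution

A *knot* of $f$ is a point of $(0,1)$ in no neighborhood of which $f$ is a polynomial. The polyhedron $P_l$ is *nonacute* if $a_i\cdot a_j\ge0$ whenever $i,j\in J_l$ are both active at some point of some $P_l(t)$. Rectangular boxes and $\mathbf R^p$ are nonacute.

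**Theorem 2.1.** *Assume one of the following:*

1. *$k$ is odd, and either every obstacle is nonacute or $p=2$;*
2. *$k$ is even and the corridor is nonacute.*

*Then every local minimizer of (1)–(2) is a natural spline of degree $2k-1$ with finitely many knots.*

**Proof:** By (4), $f\in C^{2k-2}$, the derivative $f^{(N)}$ has bounded variation, and the natural end conditions hold. Between the nodes,

$$(-1)^kf^{(2k)}=\sum_j\sigma_ja_j\mu_j .$$

By (3), $f$ is a polynomial near each node on either side. It remains to show that for every $\tau\in(t_i,t_{i+1})$ all the $\mu_j$ vanish on some interval $(\tau,\tau+\delta)$. Reversing time gives the same conclusion on the left of $\tau$, and compactness then finishes the proof.

We may assume that $f(\tau)\in\partial P_l(\tau)$ for some $l$. This $l$ is unique, so only the indices $j\in J_l$ matter near $\tau$. Let $\sigma$ be the common value of $(-1)^k\sigma_j$, $j\in J_l$. Let $T$ be the Taylor polynomial of $f$ of degree $N$ at $\tau+$. For $t>\tau$ near $\tau$,

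$$f=T+\sigma h,\qquad h=\sum_{j\in J_l}M_ja_j,\qquad M_j(t)=\frac1{N!}\int_{(\tau,t)}(t-s)^Nd\mu_j(s)\ge0 .$$

Since $\mu_j((\tau,t))\to0$ as $t\downarrow\tau$, we have $h(t)=o((t-\tau)^N)$.

Let $S$ be the set of $j\in J_l$ with $a_j\cdot T\equiv e_j$. If $j\in J_l\setminus S$, then $s_j$ is a nonzero polynomial of degree at most $N$ plus $o((t-\tau)^N)$. Hence, for small $\delta$, it has no zeros in $(\tau,\tau+\delta)$, and $M_j=0$ there. On this interval, therefore,

$$h=\sum_{j\in S}M_ja_j,\qquad s_j=\sigma\,a_j\cdot h\quad(j\in S).\tag{5}$$

All $j\in S$ are active at $f(\tau)$, so by (3) there is a vector $v$ with $a_j\cdot v>0$ for all $j\in S$. Consequently,

$$h(t)=0\quad\text{implies}\quad\mu_j((\tau,t))=0\ \text{ for all }j.\tag{6}$$

If $f$ does not touch $\partial P_l$ during $(\tau,\tau+\delta)$, we are done. Assume that it does. The hypotheses leave three cases.

*Case 1: $\sigma=-1$.* This is the case of the corridor with $k$ odd, and of an obstacle with $k$ even. At a contact time $t$ we have $f(t)\in P_l(t)$, so $s_j(t)\ge0$ for all $j\in S$. By (5),

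$$|h(t)|^2=\sum_{j\in S}M_j(t)\,a_j\cdot h(t)=-\sum_{j\in S}M_j(t)s_j(t)\le0 .$$

Now (6) applies.

*Case 2: $\sigma=1$ and $a_i\cdot a_j\ge0$ for all $i,j\in S$.* If $t\in Z_j\cap(\tau,\tau+\delta)$, then

$$0=s_j(t)=\sum_{i\in S}M_i(t)\,a_i\cdot a_j\ge M_j(t).$$

So $\mu_j$ vanishes on $(\tau,t)$. If there is no such $t$, it vanishes on $(\tau,\tau+\delta)$.

*Case 3: $\sigma=1$, $p=2$, and $P_l$ is an obstacle.* The functions $s_j$, $j\in J_l\setminus S$, have no zeros in $(\tau,\tau+\delta)$ and are nonnegative at a contact time. Hence they are positive. Put $K=\{x:a_j\cdot x\ge0,\ j\in S\}$, and let $K^*$ be the cone generated by the $a_j$, $j\in S$.

Suppose that the assertion fails. By (5), (6) and feasibility, $h$ takes its values in $K^*\setminus(\{0\}\cup\operatorname{int}K)$. If the angle of $K$ exceeds $\pi/2$, this set is empty. Otherwise it has two components, each meeting $K$ in one boundary ray. By continuity, all contacts occur on the same ray. Let $a$ be the unit inner normal of $K$ on that ray. Then $h=Ma$ with $M>0$, while $a\cdot h=0$ at a contact time. This is a contradiction. $\square$

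**Corollary 2.2.** *Let $m=0$, and let $k$ be odd or the corridor be nonacute. If all the data are real algebraic numbers, then so are the knots and the coefficients of the solution, and they can be computed exactly in finitely many steps.*

**Proof:** A feasible curve is obtained from (3) by a partition of unity, so a solution exists. For $q=0,1,2,\dots$, consider the statement that some feasible spline satisfies (4) with measures $\mu_j$ carried by $q$ points. Condition (4) then amounts to end conditions and jump conditions, so this is a first-order statement about finitely many real numbers. Tarski's procedure [18] decides it and, if it is true, provides an algebraic witness. By Theorem 2.1 it is true for some $q$. By Lemma 1.1 any witness is the solution. $\square$

## 3. Even orders: corridors close to a cube

From now on there are no obstacles, and the corridor is a fixed convex polyhedron $P\ne\mathbf R^p$ with nonempty interior. We call $P$ a *spline corridor of order $k$* if the solution has finitely many knots for every choice of $n\ge k$ nodes and of points $y_i\in\operatorname{int}P$.

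For $x_0\in P$, let $K$ be the tangent cone of $P$ at $x_0$. Let $K^*$ be the cone of inner normals, generated by the $a_j$ active at $x_0$. The next lemma converts a local construction into an interpolation problem.

**Lemma 3.1.** *Let $k$ be even. Let $\tau_r>0$, $r\le0$, be strictly increasing in $r$, with $\tau_r\to0$ as $r\to-\infty$. Let $v_r\in K^*\setminus\{0\}$ satisfy $\sum|v_r|<\infty$, and put*

$$h(t)=\sum_r(t-\tau_r)_+^Nv_r .$$

*If $h(t)\in K$ on $[0,\tau_0]$ and $v_r\cdot h(\tau_r)=0$ for all $r$, then $P$ is not a spline corridor of order $k$.*

**Proof:** Choose $\theta\in(0,\tau_0)$, different from all $\tau_r$, so small that $x_0+h\in P$ on $[0,2\theta]$. Let $v$ be the point of least norm in the convex hull of the normals active at $x_0+h(\theta)$, or $v=0$ if there are none. Each of these normals satisfies $a_j\cdot v\ge|v|^2>0$. Delete from $h$ the terms with $\tau_r>\theta$ and add $(t-\theta)_+^Nv$. Then $x_0+h\in\operatorname{int}P$ on an interval $(\theta,\theta'')$.

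Fix $\theta'\in(\theta,\theta'')$ and put $\theta_i=\theta'+i\eta$, $i=1,\dots,k$. The functions $(t-\theta_i)^{k-1}$ form a basis of the polynomials of degree less than $k$. So there are vectors $c_i$ such that, after $\sum_i(t-\theta_i)_+^Nc_i$ is added to $h$, we have $h^{(k)}=0$ for $t>\theta_k$. By scaling, $c_i=O(\eta^{1-k})$. The added function is thus $O(\eta^k)$ on $[\theta_1,\theta_k]$, and for small $\eta>0$ the curve stays in $\operatorname{int}P$ there.

The curve $f(t)=x_0+h(t)+h(-t)$ lies in $P$ for $|t|\le\theta_k$, and $f^{(k)}$ vanishes outside this interval. The measure $f^{(2k)}$ consists of point masses at the $\pm\theta_i$ and of summable point masses that are inner normals of $P$ at the corresponding points of the curve. Since $k$ is even, (4) holds with the $2k$ nodes $\pm\theta_i$. After rescaling the interval to $[0,1]$, Lemma 1.1 shows that $f$ is the solution for its own values at these nodes. It has infinitely many knots. $\square$

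By Theorem 2.1, a cube is a spline corridor of every order. For even orders an arbitrarily small perturbation can destroy this property.

**Theorem 3.2.** *For every even $k\ge2$ there are parallelepipeds in $\mathbf R^4$, arbitrarily close to the unit cube, that are not spline corridors of order $k$.*

**Proof:** For small $\epsilon>0$ and bounded numbers $A,B$ to be chosen, let $G_r$ equal $1,\ B\epsilon^3,\ -A\epsilon^2,\ B\epsilon^3$ for $r\equiv0,1,2,3\pmod4$, respectively. Let $a_0,\dots,a_3$ be the columns of the positive square root of the matrix $(G_{i-j})$, with indices taken modulo 4. Then

$$P=\{x:\ 0\le a_j\cdot x\le1,\ j=0,\dots,3\}$$

tends to the unit cube as $\epsilon\to0$. Put

$$h(t)=\sum_{r\in\mathbf Z}\epsilon^{-r}(t-2^r)_+^Na_r,\qquad s(t)=a_0\cdot h(t)=\sum_{r\in\mathbf Z}G_r\epsilon^{-r}(t-2^r)_+^N .$$

For all integers $j$,

$$a_j\cdot h(t)=\epsilon^{-j}2^{jN}s(2^{-j}t).\tag{7}$$

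In particular, $s(t)=\epsilon^{-4}16^Ns(t/16)$. By (7) and Lemma 3.1 with $x_0=0$, it suffices to arrange that $s(16)=0$ and $s\ge0$ on $[1,16]$.

On this interval,

$$s(t)=(t-1)^N-A(t-4)_+^N+B(t-8)_+^N+O(\epsilon^2),$$

with the error estimated in $C^2$. The equations $s(16)=s'(16)=0$ form a linear system for $A,B$. At $\epsilon=0$ it is nonsingular, with solution

$$A=\tfrac74(15/12)^{N-1},\qquad B=\tfrac34(15/8)^{N-1}.$$

For small $\epsilon$, define $A,B$ by this system. As $\epsilon\to0$, $s$ converges in $C^2[1,16]$ to

$$\bar s=15^{N-1}\big(15X_+^N+6Y_+^N-21Z_+^N\big),\qquad X=\frac{t-1}{15},\quad Y=\frac{t-8}8,\quad Z=\frac{t-4}{12}.$$

Since $21Z=15X+6Y$, and $X=Y$ only at $t=16$, convexity gives $\bar s>0$ on $(1,16)$. Moreover, $\bar s''(16)$ is a positive multiple of $\frac1{15}+\frac3{32}-\frac7{48}=\frac7{480}$.

Let $Q$ be the polynomial that agrees with $s$ on $[8,16]$. It has a double zero at $16$. For small $\epsilon$, it is therefore nonnegative on a neighborhood of $16$ that does not depend on $\epsilon$. On $[1,2]$ we have

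$$s(t)=(t-1)^N+\epsilon^416^{-N}Q(16t).$$

So $s\ge0$ on fixed neighborhoods of both ends of $[1,16]$. On the remaining compact interval, $s>0$ for small $\epsilon$. $\square$

## 4. Corridors with an acute corner

Define

$$\gamma(P)=\max\{-z\cdot z':\ z,z'\text{ are unit inner normals of }P\text{ at a common point}\}.$$

We have $\gamma(P)<1$, and $P$ is nonacute exactly when $\gamma(P)\le0$. For a polygon, $\gamma(P)$ is the cosine of its smallest angle.

**Theorem 4.1.** *For every even $k\ge4$ there is a number $\gamma_k\in(0,1)$ such that no polyhedron with $\gamma(P)>\gamma_k$, in any dimension, is a spline corridor of order $k$. As $k\to\infty$,*

$$\gamma_k=(2+o(1))(8/9)^{k-1}.$$

We use the following form of Rolle's theorem.

**(R)** If the jumps of the $N$th derivative of a $C^{N-1}$ spline of degree $N$ change sign $V$ times in an interval, then the spline changes sign there at most $V+N+1$ times.

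Indeed, the $N$th derivative changes sign at most $V+1$ times, and each integration adds at most one change.

**Proof of Theorem 4.1:** *Step 1: reduction to a plane.* Let $\gamma=\gamma(P)>0$ be attained by normals $z_0,z_1$ at $x_0$. We use the optimality condition for a pair of maximal angle in a cone; compare [10]. For $z\in K^*$ and $\eta\ge0$,

$$(z_0+\eta z)\cdot z_1\ge-\gamma|z_0+\eta z|,$$

with equality at $\eta=0$. Differentiation gives $z\cdot(z_1+\gamma z_0)\ge0$. Hence $z_1+\gamma z_0\in K$, and likewise $z_0+\gamma z_1\in K$.

For $L,b>0$ put

$$M_i(t)=\sum_{r\equiv i\ (\mathrm{mod}\ 2)}e^{br}(t-e^{Lr})_+^N,\qquad h=M_0z_0+M_1z_1,$$

and let $s_i=z_i\cdot h=M_i-\gamma M_{1-i}$. Then

$$(1-\gamma^2)h=s_0(z_0+\gamma z_1)+s_1(z_1+\gamma z_0).$$

So Lemma 3.1 applies if each $s_i$ is nonnegative and vanishes at the points $e^{Lr}$ with $r\equiv i$.

Define $w(v)=0$ for $v\le0$, and

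$$w(v)=e^{-bv}\Big(\frac{1-e^{-Lv}}L\Big)^N\ (v>0),\qquad E(u)=\sum_{r\text{ even}}w(u-r),\qquad\rho(u)=\frac{E(u)}{E(u+1)} .$$

Then $M_0/M_1=\rho(u)$ at $t=e^{Lu}$, and $\rho(u+1)=1/\rho(u)$. It is therefore enough to find $L,b>0$ with

$$\rho(0)=\min\rho=\gamma.\tag{8}$$

We also admit $L=0$, with $w(v)=e^{-bv}v_+^N$. In that case $\rho(u)$ is the ratio of the sums of $e^{br}(u-r)_+^N$ over even and over odd $r$. These sums are combinations of Schoenberg's exponential splines [17].

*Step 2: the position of the minimum.* For $c>0$, the function $\rho-c$ has the sign of a spline with one knot per unit of $u$ and alternating jumps. Applying (R) over many periods, we see that $\rho-c$ changes sign at most twice per period.

Also, $\rho$ is constant on no interval. Otherwise such a spline would vanish on two knot intervals separated by a single one. On the middle interval it would be a nonzero multiple of the $N$th power of the distance from the left end, contrary to continuity at the right end.

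It follows that $\min\rho<1$ and that the minimum point is unique modulo 2. Indeed, two minimum points would give four sign changes at a slightly higher level.

The beta integral gives

$$\hat w(\xi):=\int w(v)e^{-i\xi v}dv=\frac{N!}{\prod_{j=0}^N(b+jL+i\xi)},\qquad E(u)=\frac12\sum_{\nu\in\mathbf Z}\hat w(\pi\nu)e^{i\pi\nu u}.\tag{9}$$

In particular, $\rho$ depends continuously on $L\ge0$ and $b>0$. Put

$$\Theta=\sum_{j=0}^N\arctan\frac\pi{b+jL},\qquad\Delta(u)=E(u)-E(u+1).$$

The function $\Delta$ has finitely many zeros and exactly two sign changes per period, and $\Delta(u+1)=-\Delta(u)$. Hence $\Delta\ge0$ on some $[u_0,u_0+1]$ and $\Delta\le0$ on $[u_0+1,u_0+2]$. By (9),

$$0<\int_0^2\Delta(u)\sin\pi(u-u_0)\,du=2|\hat w(\pi)|\sin(\Theta-\pi u_0).$$

Thus $\Delta(\Theta/\pi)\ge0$, so $\Theta/\pi$ is not a minimum point of $\rho$. Consequently $\rho$ has exactly one minimum point $u^*$ with

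$$\Theta/\pi-2<u^*<\Theta/\pi,\tag{10}$$

and $u^*$ is a continuous function of $(L,b)$.

*Step 3: a continuum of solutions of $u^*=2$.* If $b\ge k$, then $\Theta<2k\pi/b\le2\pi$, so $u^*<2$.

Now let $(L,b)\to(0,0)$. Then $\Theta\to k\pi$ and $\hat w(0)\to\infty$. Since $k$ is even, (9) shows that, uniformly in $u$,

$$\tfrac12\hat w(0)\,(\rho(u)-1)\to2N!\sum_{\nu>0,\ \nu\text{ odd}}\frac{\cos\pi\nu u}{(\pi\nu)^{2k}} .$$

The limit attains its minimum exactly at the odd integers. By (10), $u^*\to k-1\ge3$.

It follows that the set of $b$ with $u^*(0,b)=2$ is a nonempty compact subset of $(0,\infty)$. Define $\gamma_k$ as the largest value of $\min\rho$ on this set. Then $0<\gamma_k<1$.

Fix $B>0$, write $L=\beta b$, and consider the rectangle $0\le\beta\le B$, $b_0\le b\le k$. For small $b_0$, the function $u^*-2$ is positive on the side $b=b_0$ and negative on the side $b=k$. When a continuous function has opposite signs on two opposite sides of a rectangle, its zero set contains a connected set meeting the other two sides; this is a case of Browder's theorem [4]. Let $C$ be such a set.

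On $C$, (10) gives $2\pi<\Theta<4\pi$. Since $\Theta<\pi/2+N\pi/L$ when $L>0$, we have $L<N$ on $C$. At a point of $C$ with $\beta=B$ we thus have $b<N/B$. Keeping only the factors $j=0,1$ in (9), we obtain at this point

$$\sum_{\nu\ne0}\frac{|\hat w(\pi\nu)|}{\hat w(0)}\le\sum_{\nu\neq0}\frac{b(b+L)}{\pi^2\nu^2}=\frac{b(b+L)}3\to0\qquad(B\to\infty).$$

So $\min\rho$ tends to 1 there. At a point of $C$ with $\beta=0$ we have $\min\rho\le\gamma_k$. If $\gamma_k<\gamma<1$ and $B$ is large, then $\min\rho=\gamma$ at some point of $C$, necessarily with $L>0$. This gives (8).

*Step 4: the size of $\gamma_k$.* Let $L=0$ and $u^*=2$, and put $W_j=e^{-bj}j^N$, $j\ge1$. The conditions $\rho(0)<1$ and $\rho'(0)=0$ read

$$\rho(0)=\frac{\sum_{\rm even}W_j}{\sum_{\rm odd}W_j}<1,\qquad\frac{\sum_{\rm even}W_j/j}{\sum_{\rm even}W_j}=\frac{\sum_{\rm odd}W_j/j}{\sum_{\rm odd}W_j}.\tag{11}$$

Since $2\pi<2k\arctan(\pi/b)<4\pi$, the number $v=N/b$ lies in $[1.9,4.1]$ for large $k$. From $W_j=(je^{-j/v})^N$ we obtain $W_1=o(W_3)$, and $W_{j+1}\le0.99^NW_j$ for $j\ge4$.

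If $v\ge3.6$, then $W_3=o(W_4)$, contrary to $\rho(0)<1$. So $v<3.6$ for large $k$, and then $W_5=o(W_3)$. The odd sum is therefore $(1+o(1))W_3$, and the even sum is $(1+o(1))(W_2+W_4)$. The second relation in (11) now forces $W_2/(W_2+W_4)\to1/3$. Hence

$$\rho(0)^2=\Big(\frac92+o(1)\Big)\frac{W_2W_4}{W_3^2}=\Big(\frac92+o(1)\Big)\Big(\frac89\Big)^N=(4+o(1))\Big(\frac89\Big)^{2k-2}.\qquad\square$$

Theorems 2.1, 3.2 and 4.1 together give the following classification.

**Corollary 4.2.**

1. *All convex polyhedra with nonempty interior, in all dimensions, are spline corridors of order $k$ if and only if $k$ is odd. For $k\ge3$ the same equivalence holds in each fixed dimension $p\ge2$.*
2. *A given polyhedron is a spline corridor of every order if and only if it is nonacute. Otherwise it fails to be one for all sufficiently large even orders.*

## 5. The critical angle in the plane

For polygons, the bound of Theorem 4.1 is asymptotically exact.

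**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there is $k_\epsilon$ such that, for even $k\ge k_\epsilon$, every convex polygon with*

$$\gamma(P)\le2(1-\epsilon)(8/9)^{k-1}$$

*is a spline corridor of order $k$.*

We must exclude all accumulating sequences of knots, whether self-similar or not. We first show that such knots alternate between the two sides of a corner.

**Lemma 5.2.** *Let $k$ be even, and suppose that a solution in a polygon $P$ has infinitely many knots. Then there are $\gamma\in(0,\gamma(P)]$, points $0<\dots<\tau_{-1}<\tau_0<\delta$, and summable masses $m_r>0$ with the following property. The functions*

$$M_i(t)=\sum_{r\equiv i\ (\mathrm{mod}\ 2)}m_r(t-\tau_r)_+^N$$

*satisfy, for every $r\le0$,*

$$M_r\ge\gamma M_{r+1}\ \text{ on }(0,\delta),\quad\text{with equality at }\tau_r.\tag{12}$$

**Proof:** Describe $P$ without redundant constraints. After a translation and possibly a reversal of time, the knots accumulate at $0$ from the right. Case 2 in the proof of Theorem 2.1 cannot apply there. So $S$ consists of the two sides of an acute corner, which we label $0$ and $1$. Let $\gamma$ be the cosine of its angle. By (5),

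$$s_i=M_i-\gamma M_{1-i}\ge0\quad\text{on }(0,\delta),$$

with $M_i$ as in that proof. Together with (6), this shows that both $M_i$ are positive. Hence knots of both types accumulate at $0$, where type $i$ means a point of the support of $\mu_i$. It also shows that $s_0$ and $s_1$ have no common zero in $(0,\delta)$. By Case 2 again, the knots in $(0,\delta)$ are isolated.

Suppose that $s_0=0$ on an interval $[\alpha,\alpha']$ free of knots, and that there is a later knot of type 1. Let $t$ be the first one. On $[\alpha',t]$ the function $s_0$ is a positive combination of truncated powers with knots in $[\alpha',t)$. All earlier knots of type 1 lie to the left of $\alpha$. Thus

$$\frac{s_0'(t)}{s_0(t)}\ge\frac N{t-\alpha'}>\frac{M_1'(t)}{M_1(t)} .$$

But $s_1(t)=s_1'(t)=0$ implies that the two outer terms are equal, a contradiction. The same holds with the types interchanged. After decreasing $\delta$, we may therefore assume that the zeros of $s_0$ and $s_1$ are isolated.

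Consider a compact subinterval whose ends are not knots. Suppose that it contains $q$ knots of type 0, arranged in $R$ runs of consecutive knots. For $c$ slightly larger than $\gamma$, the spline $M_0-cM_1$ changes sign at least $2q$ times, while its jumps change sign at most $2R$ times. By (R), $q-R\le k$. So only finitely many runs contain more than one knot, and the same is true for type 1. Decreasing $\delta$ once more makes the types alternate. Relabeling the sides if necessary, we obtain (12). $\square$

**Proof of Theorem 5.1:** Suppose that the assertion fails, and apply Lemma 5.2. Put $g=\gamma^{1/N}$. We have

$$\gamma^2\le\tfrac92(1-\epsilon)^2(8/9)^N.\tag{13}$$

Below, the constants in $O(\cdot)$ are absolute, $o(\cdot)$ refers to $k\to\infty$ uniformly in the configuration, and we consider only $r\le-20$.

For $j\ge1$ put

$$d_j(r)=\tau_r-\tau_{r-j},\qquad W_j(r)=m_{r-j}d_j(r)^N,\qquad\omega_j(r)=W_j(r)/M_{r-j}(\tau_r).$$

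The $\omega_j(r)$ with even $j$ sum to 1, and so do those with odd $j$. By (12), $M_0$ and $M_1$ have the same logarithmic derivative at $\tau_r$. We may thus define $D_r$ by

$$\frac1{D_r}=\sum_{j\text{ even}}\frac{\omega_j(r)}{d_j(r)}=\sum_{j\text{ odd}}\frac{\omega_j(r)}{d_j(r)}.\tag{14}$$

Set

$$c_r=\tau_r-D_r,\qquad u_r=\tau_{r+1}-\tau_r,\qquad v_r=c_{r+1}-c_r,\qquad X_r=\frac{u_rv_r}{D_rD_{r+1}} .$$

The even sum in (14) shows that $c_r\le\tau_{r-2}$. We shall estimate the mean of $\log(9X_r)$ from above and from below.

*Step 1: a lower bound for $X_r$.* The functions $M_i^{1/N}$ are convex, being $\ell^N$ norms of sequences of nonnegative convex functions. Let $\ell_r$ be the tangent line to $M_{r+1}^{1/N}$ at $\tau_r$. By (14), it vanishes at $c_r$. Convexity and (12) give

$$\ell_r(\tau_{r+1})\le g\,\ell_{r+1}(\tau_{r+1}),\qquad\ell_{r+1}(\tau_r)\le g\,\ell_r(\tau_r).\tag{15}$$

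All four values are positive. Multiplying, we obtain

$$1-X_r=\frac{(\tau_{r+1}-c_r)(\tau_r-c_{r+1})}{D_rD_{r+1}}\le g^2.\tag{16}$$

By (13), $X_r\ge\frac19-O(1/N)\ge\frac1{10}$.

Since $u_r\le D_{r+1}$ and $v_r\le D_r$, it follows that $u_r\ge D_{r+1}/10$ and $v_r\ge D_r/10$. Moreover, $D_{r+1}\ge u_{r-1}$ and $D_r\ge v_{r+1}$. Thus $u_r$, $v_r$, $D_r$ and $D_{r+1}$ are comparable, with absolute constants.

*Step 2: $D_r$ spans three gaps.* The affine function $m_{r-1}^{1/N}(t-\tau_{r-1})$ is at most $g\ell_{r+1}(t)$ at $t=\tau_{r+1}$, by (12). The same holds at $t=\tau_{r-1}$, because $c_{r+1}\le\tau_{r-1}$. Hence it holds at $\tau_r$, and (15) gives

$$\omega_1(r)\le\gamma^2.\tag{17}$$

Since $d_1(r)=u_{r-1}\ge D_r/10$, the odd sum in (14) yields $1/D_r\le10\gamma^2/D_r+1/d_3(r)$. Therefore

$$u_{r-1}+u_{r-2}+u_{r-3}=d_3(r)\le(1+O(\gamma^2))D_r,\tag{18}$$

$$v_r+v_{r+1}+v_{r+2}=D_r+d_3(r+3)-D_{r+3}\le(1+O(\gamma^2))D_r.\tag{19}$$

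*Step 3: averaging.* Put

$$\xi_r=\log\frac{D_r}{3(u_{r-1}u_{r-2}u_{r-3})^{1/3}},\quad\eta_r=\log\frac{D_r}{3(v_rv_{r+1}v_{r+2})^{1/3}},\quad\psi_r=\frac13\log\frac{u_{r-1}^2u_{r-2}}{v_r^2v_{r+1}} .$$

By (18), (19) and the inequality between arithmetic and geometric means, $\xi_r,\eta_r\ge-O(\gamma^2)$. By Step 1, $\psi_r=O(1)$. A direct calculation gives

$$\log(9X_r)+\xi_{r+1}+\eta_r=\psi_{r+1}-\psi_r .$$

Average this identity over a block of $N^2$ consecutive indices. Since $\gamma^2=O(N^{-2})$, we obtain

$$\operatorname{mean}\,\log(9X_r)\le O(N^{-2}).\tag{20}$$

Since $\log(9X_r)\ge-O(1/N)$, we also obtain $\operatorname{mean}\,\xi_{r+1}\le O(1/N)$.

Call $r$ *good* if $\xi_i\le N^{-1/2}$ for $|i-r|\le10$. All but a fraction $O(N^{-1/2})$ of the indices in the block are good.

*Step 4: a sharper bound at good indices.* Let $r$ be good, and scale time so that $u_r=1$. For $|i-r|\le10$, both (18) and the inequality of the means are equalities up to a factor $1+o(1)$. Hence, for $r-2\le i\le r+1$,

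$$u_i=1+o(1),\qquad D_i=3+o(1),\qquad d_j(i)=j+o(1)\quad(j\le5).$$

By (17) and the odd sum in (14), $\omega_3(i)=1-o(1)$ for these $i$.

For $j'>j$ of the same parity, the definitions give

$$\frac{\omega_{j'+1}(i+1)}{\omega_{j+1}(i+1)}=\frac{\omega_{j'}(i)}{\omega_j(i)}\left(\frac{1+u_i/d_{j'}(i)}{1+u_i/d_j(i)}\right)^N.\tag{21}$$

First take $j=3$. The last factor is less than 1, so $\omega_6(i)+\omega_8(i)+\dots=o(1)$ for $r-1\le i\le r+1$. The even sum in (14) then shows that, for these $i$,

$$\omega_2(i)=\tfrac13+o(1),\qquad\omega_4(i)=\tfrac23+o(1).$$

Next take $j=2$ in (21). The last factor is at most $(5/6+o(1))^N$. Together with (17), this gives $1-\omega_3(i)=o(1/N)$ for $i=r,r+1$. By (14), $D_i=d_3(i)+o(1/N)$ for these two indices.

We substitute this in the identity in (16). The masses cancel in the quotient below, and we find

$$(1-X_r)^N=(1+o(1))\frac{W_4(r+1)\,W_2(r)}{W_3(r)\,W_3(r+1)}=(1+o(1))\,\gamma^2\,\frac{\omega_4(r+1)\,\omega_2(r)}{\omega_3(r)\,\omega_3(r+1)}=\Big(\frac29+o(1)\Big)\gamma^2 .$$

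By (13), the right side is at most $(1-\epsilon)(8/9)^N$ for large $k$. Therefore $9X_r\ge1+8\epsilon/N$ at every good index.

Using Step 1 for the other indices, we conclude that

$$\operatorname{mean}\,\log(9X_r)\ge\frac{8\epsilon-o(1)}N-O(N^{-3/2}).$$

For large $k$ this contradicts (20). $\square$

*Remark 5.1.* The restriction $k\ge4$ in Theorem 4.1 is necessary, since every convex polygon is a spline corridor of order 2. Indeed, let $k=2$ in Lemma 5.2 and put $s=M_r-\gamma M_{r+1}\ge0$. On $[\tau_{r-2},\tau_r]$ the function $s''$ is concave, and it is nonnegative at both ends, which are minimum points of $s$. So $s$ is convex and vanishes at both ends. This is impossible, because $s(\tau_{r-1})>0$.

*Remark 5.2.* Theorem 2.1 gives no bound on the number of knots, and it does not cover odd $k$ with acute obstacles in dimension $p\ge3$. The examples of Sections 3 and 4 use specially chosen data; we do not claim that they persist under perturbation of the data.
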